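# Exact Eyring–Kramers Spectrum, Cost-Uniform Arrhenius Bounds, and Extremal Prefactors for the Discrete Sinkhorn Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

For assignment problems with a unique optimal permutation, Eriksson determined the exponential order of every spectral gap $\gamma_r(\varepsilon)$ of the linearized Sinkhorn iteration as $\varepsilon\to0^+$. What factor multiplies the exponential, how large or small can it be, and what survives for other transport problems? We answer these questions for strictly positive marginals on finite sets in four theorems:

1. **Cost-Uniform Arrhenius Bounds (Theorem 2.1):** For $N\ge2$ marginals, every cost and every $\varepsilon>0$, we have $\Gamma^{-1}\le|\gamma_r(\varepsilon)|e^{\nu_r/\varepsilon}\le\Gamma$. The exponents $\nu_r$ are combinatorial, and $\Gamma$ depends only on the marginals.
2. **Exact Eyring–Kramers Spectrum (Theorem 3.1):** For every fixed instance, degenerate or not, $\gamma_r(\varepsilon)\sim\kappa_re^{-\nu_r/\varepsilon}$ with exponentially small relative error. When $\nu_r>0$, the prefactor satisfies $|\arg\kappa_r|\le\pi/2-\pi/N$, and for $N=2$ it is an eigenvalue of a cluster Laplacian.
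3. **Extremal Prefactors (Theorem 4.1):** For two uniform marginals on $n$ points and a unique optimal permutation, the prefactors lie between $2^{-n/2}$ and $2^{n/2}$ up to polynomial factors, and both orders occur. Bounds with $e^{\pm n/2}$ in place of $2^{\pm n/2}$ hold for all $n\times n$ assignment costs and all $\varepsilon$. With three marginals, a prefactor can be doubly exponentially small.
4. **Closed Forms (Theorem 5.1):** We compute the prefactors for almost every assignment cost, and for the quadratic cost with $N\ge3$ uniform marginals on $\{1,\dots,n\}$. The latter has non-real prefactors attaining the angle $\pi/2-\pi/N$.

## 1 Introduction

Let $a_1,\dots,a_N$ be strictly positive probability vectors on finite sets $X_1,\dots,X_N$, where $N\ge2$ and $|X_s|\ge2$. We call the points of $X=\prod_sX_s$ *cells*. Given a cost $C\in\mathbb R^X$, the entropic plan $P_\varepsilon$ minimizes $\langle C,P\rangle+\varepsilon\sum P\ln P$ over couplings of the $a_s$.

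Let $\mathcal A\subset\mathbb R^X$ be the space of additive functions $\sum_sf_s(x_s)$. An element $v\in\mathcal A$ has the same integral $\mathfrak m(v)$ against every coupling. The plan $P_\varepsilon$ is the unique positive coupling with $\ln P_\varepsilon+C/\varepsilon\in\mathcal A$. Put $V=\ker\mathfrak m$ and $d=\dim V=\sum_s(|X_s|-1)$.

A Sinkhorn sweep rescales the current plan to match $a_1,\dots,a_N$ in turn. In the coordinates $P=P_\varepsilon e^v$, step $s$ is $v\mapsto v-\ln\Pi_se^v$, where $\Pi_s$ is conditional expectation given $x_s$ under $P_\varepsilon$. The Jacobian of a sweep annihilates constants and acts on $V$ as
$$T_\varepsilon=(I-\Pi_N)\cdots(I-\Pi_1).$$
Its spectral radius is the local rate $\rho_{\rm loc}(\varepsilon)$. The *gaps* $\gamma_1(\varepsilon),\dots,\gamma_d(\varepsilon)$ are the eigenvalues of $I-T_\varepsilon$, listed by nondecreasing modulus.

For $N=2$, let $J_\varepsilon=\operatorname{diag}(a_1)^{-1}P_\varepsilon\operatorname{diag}(a_2)^{-1}P_\varepsilon^T$. Every vector in the range of $T_\varepsilon$ has the form $(I-\Pi_2)f$ with $f=f(x_1)$ centered, and $T_\varepsilon(I-\Pi_2)f=(I-\Pi_2)J_\varepsilon f$. Hence $\gamma_r=1-\lambda_{r+1}(J_\varepsilon)$ for $r<|X_1|$, and the other gaps equal $1$.

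The closest earlier work falls into three groups:

- *Rates in terms of the gap.* Knight [11] identified the local rate for doubly stochastic scaling, and He [8] proved a global iteration bound that takes $\gamma_1$ as input. Carlier [4] proved linear convergence for $N$ marginals.
- *The limiting potentials.* Cominetti and San Martín [5] identified the limit of the exponential penalty trajectory of a linear program and its first correction, with exponentially small remainder. For assignments, the limit is the max-balancing of Schneider and Schneider [13]; see also [10, 14].
- *Closing gaps.* The main result of Eriksson [6, Theorem 4.1] computes $\lim(-\varepsilon\ln\gamma_r)$ for two uniform marginals and a unique optimal permutation. This leaves a factor $e^{o(1/\varepsilon)}$ undetermined. Leading constants are known for special families in [6, Theorem 5.1], and for two weakly coupled blocks with two marginals by Holmes [9, Corollary 5.3].

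These results leave two questions:

1. *Sharp asymptotics:* What is the leading term of each gap in an arbitrary instance?
2. *Uniformity:* At a given $\varepsilon$, how far can a gap be from its Arrhenius approximation as the cost varies?

Section 2 bounds the undetermined factor independently of the cost and of $\varepsilon$. Section 3 computes its limit. Each of these results implies the spectral law of [6], without its restrictions on the cost and marginals. Section 4 finds the exact exponential growth in $n$ of the extreme prefactors in the setting of [6]. Section 5 gives closed forms, and Section 6 compares our formula with published numerical data.

## 2 Balanced Reduced Costs and Cost-Uniform Arrhenius Bounds

A nonzero $v\in V$ takes both signs, since it has mean zero under the product coupling.

**Definition 2.1 (Balanced Reduced Cost).** A function $R\in C+\mathcal A$ is *balanced* if:

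- **(B1)** $R\ge0$, and some coupling is supported on $\{R=0\}$;
- **(B2)** $\min_{\{v>0\}}R=\min_{\{v<0\}}R$ for every nonzero $v\in V$.

Let $0=\mu_0<\dots<\mu_K$ be the distinct values of $R$. Set $V_{K+1}=\{0\}$ and
$$Z_\ell=\{R=\mu_\ell\},\qquad V_\ell=\{v\in V:v=0\text{ on }\{R<\mu_\ell\}\},\qquad d_\ell=\dim V_\ell-\dim V_{\ell+1}.$$
The *exponents* $\nu_1\ge\dots\ge\nu_d$ list each $\mu_\ell$ exactly $d_\ell$ times. Some $d_\ell$ may be zero.

Condition (B2) says that $v$ takes both signs on the first $Z_\ell$ on which it does not vanish identically. For a unique optimal assignment placed on the diagonal, the functions $v(i,j)=\mathbf 1_U(i)-\mathbf 1_U(j)$ give the cut equations of [6]. Part (a) below is known in substance [5, 13], and we include its short proof.

Each $v\in V$ is uniquely a sum $\sum_sv_s(x_s)$ with $\langle a_s,v_s\rangle=0$. We give $V$ the Euclidean norm $|v|^2=\sum_s\langle a_s,|v_s|^2\rangle$. For a coupling $P$, define the bilinear forms
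$$\mathcal E_P(v,w)=\sum_xP(x)v(x)w(x),\qquad \beta_P(v,w)=\sum_{t\le s}\sum_xP(x)v_t(x_t)w_s(x_s).$$
On the complexification of $V$, expanding the square and applying Cauchy–Schwarz give
$$\operatorname{Re}\beta_P(v,\bar v)=\tfrac12|v|^2+\tfrac12\mathcal E_P(v,\bar v),\qquad|\beta_P(v,w)|\le N|v||w|.\tag{1}$$
If $g=(I-T_\varepsilon)v$, then $g_s=\Pi_s(v-\sum_{t<s}g_t)$. Pairing with $w_s$ and summing over $s$ yields the Gauss–Seidel identity
$$\beta_{P_\varepsilon}\big((I-T_\varepsilon)v,w\big)=\mathcal E_{P_\varepsilon}(v,w).\tag{2}$$

**Theorem 2.1 (Cost-Uniform Arrhenius Bounds).** *There is a constant $\Gamma$, depending only on $a_1,\dots,a_N$, such that the following hold for every $C\in\mathbb R^X$ and every $\varepsilon>0$.*

(a) ***Balanced Cost:*** *There is exactly one balanced $R\in C+\mathcal A$.*

(b) ***Entries:*** *$\Gamma^{-1}\le P_\varepsilon(x)e^{R(x)/\varepsilon}\le\Gamma$ for all $x\in X$.*

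(c) ***Gaps:*** *For $1\le r\le d$,*
$$\Gamma^{-1}e^{-\nu_r/\varepsilon}\le|\gamma_r|\le\Gamma e^{-\nu_r/\varepsilon},\qquad\frac{|\gamma_r|}{2N}\le1-|1-\gamma_r|\le|\gamma_r|.\tag{3}$$

*Proof. Part (a).* Linear programming duality provides $R^0\in C+\mathcal A$ satisfying (B1). Every nonnegative element of $R^0+V$ also satisfies (B1), with the same coupling. These elements form a compact set, because they share one integral against the product coupling. Choose among them an $R$ whose increasing rearrangement is lexicographically largest.

Suppose $\mu:=\min_{\{v>0\}}R<\min_{\{v<0\}}R$. For small $t>0$, the function $R+tv$ has the same entries below $\mu$ and fewer entries equal to $\mu$. This contradicts maximality. Applying this to $\pm v$ proves (B2).

Let $R'$ also be balanced, and put $v=R'-R$. Integration against the two couplings in (B1) gives $\mathfrak m(v)=0$. If $v\ne0$, then
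$$\min_{\{v>0\}}R'>\min_{\{v>0\}}R=\min_{\{v<0\}}R>\min_{\{v<0\}}R',$$
contrary to (B2).

*Part (b).* Call a nonzero $v\in\mathcal A$ *elementary* if its support is inclusion-minimal and its smallest nonzero absolute value is $1$. There are finitely many such vectors. Let $\chi$ bound their $\ell^1$ norms, and let $\delta\in(0,1]$ be a lower bound for the nonzero values of $|\mathfrak m(v)|$ among them.

By Rockafellar's conformal decomposition [12], any $h\in\mathcal A$ is a sum of at most $|X|$ terms $tv$, where $t>0$, $v$ is elementary, and $v(x)h(x)>0$ whenever $v(x)\ne0$. Apply this to $h=\ln P_\varepsilon+R/\varepsilon$ and fix one term $tv$. Then $h\ge t$ on $\{v>0\}$ and $h\le-t$ on $\{v<0\}$. On $Z_0$ we have $h\le0$, hence $v\le0$. Thus $\mathfrak m(v)\le0$ by (B1).

If $\mathfrak m(v)<0$, then $\delta\le\sum_{v<0}P_\varepsilon|v|\le\chi e^{-t}$. If $\mathfrak m(v)=0$, let $\mu$ be the common minimum in (B2). Then
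$$e^{t-\mu/\varepsilon}\le\sum_{v>0}P_\varepsilon v=\sum_{v<0}P_\varepsilon|v|\le\chi e^{-t-\mu/\varepsilon}.$$
In both cases $t\le\ln(\chi/\delta)$. Therefore $\|h\|_\infty\le|X|\chi\ln(\chi/\delta)$.

*Part (c).* Let $H$ and $B$ be the matrices of $\mathcal E_{P_\varepsilon}$ and $\beta_{P_\varepsilon}$ in an orthonormal basis of $V$, with rows indexed by the second argument. By (2), $I-T_\varepsilon=B^{-1}H$.

We first estimate the eigenvalues of $H$. Scan the cells in nondecreasing order of $R$, and keep a cell if its evaluation functional on $V$ is independent of those already kept. Exactly $d_\ell$ cells of $Z_\ell$ are kept, so we may label the kept cells $x^1,\dots,x^d$ with $R(x^r)=\nu_r$. Evaluation at any cell $x$ is a linear combination of the evaluations at those $x^r$ with $\nu_r\le R(x)$. Only finitely many bases can arise. Part (b) therefore gives
$$\mathcal E_{P_\varepsilon}(v,v)\asymp\sum_re^{-\nu_r/\varepsilon}v(x^r)^2,\qquad|v|^2\asymp\sum_rv(x^r)^2,$$
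with constants depending only on the marginals. By Courant–Fischer, the $r$th smallest eigenvalue of $H$ is $\asymp e^{-\nu_r/\varepsilon}$.

The gaps are the eigenvalues of $G=H^{1/2}B^{-1}H^{1/2}$. Write $\operatorname{Re}$ for the Hermitian part. From (1) and $\operatorname{Re}B^{-1}=(B^{-1})^*(\operatorname{Re}B)B^{-1}$, we get
$$\operatorname{Re}G\succeq\frac{H}{2N^2},\qquad\operatorname{Re}G^{-1}\succeq\frac{H^{-1}}2.$$
Pass to a unitary basis in which $G$ is triangular, and let $D$ be the diagonal matrix with entries $|G_{ii}|$. A positive semidefinite $d\times d$ matrix is at most $d$ times its diagonal part. Hence $\operatorname{Re}G\preceq dD$ and $\operatorname{Re}G^{-1}\preceq dD^{-1}$. It follows that
$$\frac{H}{2N^2d}\preceq D\preceq2dH,$$
which proves the first pair of bounds in (3).

Finally, an eigenvector $v$ with gap $\gamma$ satisfies $\gamma\beta_{P_\varepsilon}(v,\bar v)=\mathcal E_{P_\varepsilon}(v,\bar v)$. By (1),
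$$1-|1-\gamma|^2=|\gamma|^2(2\operatorname{Re}\gamma^{-1}-1)=\frac{|\gamma|\,|v|^2}{|\beta_{P_\varepsilon}(v,\bar v)|}\ge\frac{|\gamma|}N.$$
This and the triangle inequality give the second pair. □

## 3 Exact Eyring–Kramers Spectrum

Sharp prefactors for reversible Markov chains with prescribed rates are classical [2, 3]. Here the rates are defined implicitly by the marginal constraints, and for $N\ge3$ the limiting problem need not be self-adjoint. Put
$$z_\ell=e^{-(\mu_\ell-\mu_{\ell-1})/\varepsilon},\qquad\theta_\ell=z_1\cdots z_\ell=e^{-\mu_\ell/\varepsilon},\qquad\eta=\min_{1\le\ell\le K}(\mu_\ell-\mu_{\ell-1}).$$
If $K=0$, nothing depends on $\varepsilon$ and the error terms below are zero.

**Definition 3.1 (Amplitude and Level Operators).** An *amplitude* is a positive function $Q$ with $\ln Q\in\mathcal A$ such that
$$P_0:=Q\mathbf 1_{Z_0}\text{ is a coupling},\qquad\sum_{x\in Z_\ell}Q(x)v(x)=0\quad(\ell\ge1,\ v\in V_\ell).\tag{4}$$
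For $0\le\ell\le K$, put $\mathcal E_\ell(v,w)=\sum_{Z_\ell}Qvw$. The *level operator* $\Lambda_\ell:V_\ell\to V_\ell$ is defined by
$$\beta_{P_0}(\Lambda_\ell v,w)=\mathcal E_\ell(v,w)\qquad(v,w\in V_\ell).$$
It is well defined by (1).

The amplitude corresponds to the first correction in [5], and series expansions for assignments appear in [14]. Part (a) supplies the analytic form that we need. The spectral results are parts (b)–(d).

**Theorem 3.1 (Exact Eyring–Kramers Spectrum).** *Fix any cost and any $N\ge2$ strictly positive marginals, and let $\varepsilon\to0^+$. Implied constants may depend on the instance.*

(a) ***Amplitude:*** *There is exactly one amplitude $Q$. For small $\varepsilon$, $P_\varepsilon=\exp(h(z)-R/\varepsilon)$, where $h$ is analytic near $0\in\mathbb R^K$ and $h(0)=\ln Q$.*

(b) ***All Prefactors:*** *The operator $\Lambda_\ell$ has exactly $d_\ell$ nonzero eigenvalues, counted algebraically. Denote them by $\kappa_r$, for the indices $r$ with $\nu_r=\mu_\ell$. After reordering the gaps within each level,*
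$$\gamma_r(\varepsilon)=\kappa_r\,e^{-\nu_r/\varepsilon}\Big(1+O\big(e^{-\eta/(p_r\varepsilon)}\big)\Big)\qquad(1\le r\le d),\tag{5}$$
*where $p_r$ is the size of the largest Jordan block of $\Lambda_\ell$ at $\kappa_r$. If $\kappa_r$ is a simple eigenvalue of $\Lambda_\ell$, then $\gamma_re^{\nu_r/\varepsilon}$ is a convergent power series in $z$.*

(c) ***Two Marginals:*** *Let $N=2$ and $\ell\ge1$. Call the components of the bipartite graph $\{R<\mu_\ell\}$ clusters. Let $\pi_A$ be the $a_1$-mass of the rows of a cluster $A$, and let $q_{AB}$ be the sum of $Q$ over the cells of $Z_\ell$ joining $A$ and $B$ in either direction. The prefactors at level $\ell$ are the nonzero eigenvalues of*
$$(\mathcal L_\ell c)_A=\frac1{\pi_A}\sum_{B\ne A}q_{AB}(c_A-c_B).\tag{6}$$
*They are positive, and $p_r=1$ for each of them.*

(d) ***Sector and Local Rate:*** *If $\nu_r>0$, then $|\arg\kappa_r|\le\pi/2-\pi/N$. If $\nu_1>0$, then*
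$$1-\rho_{\rm loc}(\varepsilon)\sim\Big(\min_{r:\,\nu_r=\nu_1}\operatorname{Re}\kappa_r\Big)e^{-\nu_1/\varepsilon}.$$

*Proof.* Choose complements $V_\ell=W_\ell\oplus V_{\ell+1}$. By (B1), an element of $\mathcal A$ that vanishes on $Z_0$ belongs to $V_1$.

*Part (a).* The function $h_\varepsilon=\ln P_\varepsilon+R/\varepsilon$ solves
$$\sum_{k\ge\ell}z_{\ell+1}\cdots z_k\sum_{Z_k}e^hw=\mathfrak m(w),\tag{7}$$
where $w$ ranges over $W_0\oplus\mathbb R\mathbf 1$ for $\ell=0$ and over $W_\ell$ for $\ell\ge1$. Indeed, these are the marginal constraints divided by $\theta_\ell$, and the right side is zero when $\ell\ge1$. This is an analytic system of $d+1$ equations for $h\in\mathcal A$. At $z=0$ it is equivalent to (4) for $Q=e^h$.

By Theorem 2.1(b), $h_\varepsilon$ is bounded, and each of its limit points solves (7) at $z=0$. Suppose $h\ne h'$ are two solutions at $z=0$. Let $Z_\ell$ be the first level on which $h-h'$ does not vanish. Testing (4) with $h-h'$ gives
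$$\sum_{Z_\ell}(e^h-e^{h'})(h-h')=0,$$
which is impossible. So $Q$ exists, is unique, and $h_\varepsilon\to\ln Q$.

Similarly, a nonzero $g$ in the kernel of the $h$-derivative of (7) at $(\ln Q,0)$ would satisfy $\sum_{Z_\ell}Qg^2=0$ on its first nonvanishing level. The derivative is therefore invertible, and the analytic implicit function theorem finishes the proof.

*Part (b).* The kernel of $\Lambda_\ell$ is $V_{\ell+1}$. If $w=\Lambda_\ell v$ lies in this kernel, then $\beta_{P_0}(w,w)=\mathcal E_\ell(v,w)=0$, so $w=0$ by (1). Thus zero has algebraic multiplicity $\dim V_{\ell+1}$, leaving $d_\ell$ nonzero eigenvalues.

Fix $\ell$. In a basis adapted to $V=\bigoplus_jW_j$, let $F(z,\kappa)$ be the matrix whose row for $w\in W_j$ is the functional
$$v\longmapsto\frac{\mathcal E_{P_\varepsilon}(v,w)-\kappa\theta_\ell\beta_{P_\varepsilon}(v,w)}{\theta_{\min(j,\ell)}}.$$
By (2), the zeros of $\det F(z,\cdot)$ are the numbers $\gamma_r/\theta_\ell$, with multiplicity. For $w\in W_j$ we have $\mathcal E_{P_\varepsilon}(v,w)=\sum_{k\ge j}\theta_k\sum_{Z_k}e^{h(z)}vw$. Hence $F$ extends analytically to $z=0$, where its rows are
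$$\mathcal E_j(\cdot,w)\quad(j<\ell),\qquad\mathcal E_\ell(\cdot,w)-\kappa\beta_{P_0}(\cdot,w)\quad(j\ge\ell).$$
The form $\mathcal E_j$ is positive definite on $W_j$ and vanishes when either argument lies in $V_{j+1}$. With respect to $V=(\bigoplus_{j<\ell}W_j)\oplus V_\ell$, we therefore have
$$F(0,\kappa)=\begin{pmatrix}F_0&0\\ *&B_\ell(\Lambda_\ell-\kappa I)\end{pmatrix}.$$
Here $F_0$ is block triangular, invertible and independent of $\kappa$, and $B_\ell$ is the invertible matrix of $\beta_{P_0}$ on $V_\ell$.

Let $\kappa_0\ne0$ be an eigenvalue of $\Lambda_\ell$, with algebraic multiplicity $m$ and largest Jordan block of size $p$. Fix a small disc around $\kappa_0$. By Rouché's theorem, $\det F(z,\cdot)$ has exactly $m$ zeros in it for small $z$. On the punctured disc,
$$\|F(0,\kappa)^{-1}\|=O(|\kappa-\kappa_0|^{-p}),\qquad F(z,\kappa)-F(0,\kappa)=O(|z|).$$
A Neumann series shows that each of these zeros satisfies $|\kappa-\kappa_0|^p=O(|z|)=O(e^{-\eta/\varepsilon})$.

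For small $\varepsilon$, the discs belonging to distinct pairs $(\ell,\kappa_0)$ are disjoint after multiplication by $\theta_\ell$. They account for $\sum_\ell d_\ell=d$ gaps, which proves (5). If $m=1$, the implicit function theorem makes the zero analytic in $z$.

*Part (c).* Since $P_0$ is supported on $Z_0$, the rows and the columns of a cluster have equal mass. The elements of $V_\ell$ are given by $v_1=c_A$ on the rows of $A$ and $v_2=-c_A$ on its columns, where $\sum_A\pi_Ac_A=0$. If $v,w$ correspond to $c,c'$, then $v_1+v_2=0$ on $Z_0$ gives
$$\beta_{P_0}(v,w)=\sum_A\pi_Ac_Ac'_A,\qquad\mathcal E_\ell(v,w)=\sum_{\{A,B\}}q_{AB}(c_A-c_B)(c'_A-c'_B).$$
So $\Lambda_\ell$ is the restriction of $\mathcal L_\ell$ to mean-zero vectors. It is self-adjoint and positive semidefinite in $L^2(\pi)$.

*Part (d).* Let $\omega=e^{2\pi i/N}$. A vector $\xi\in\mathbb C^N$ with zero sum can be written as $\xi_s=\sum_{j=1}^{N-1}\hat\xi_j\omega^{js}$. Summing geometric series gives
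$$\sum_{t=1}^s\omega^{jt}=\frac{\omega^{js}-1}{1-\omega^{-j}},\qquad\sum_{t\le s}\xi_t\bar\xi_s=N\sum_{j=1}^{N-1}\frac{|\hat\xi_j|^2}{1-\omega^{-j}}.\tag{8}$$
Since $\arg(1-\omega^{-j})=\pi/2-\pi j/N$, the last sum lies in the convex cone $\{|\arg|\le\pi/2-\pi/N\}\cup\{0\}$.

Let $\ell\ge1$, and let $v$ be an eigenvector of $\Lambda_\ell$ with eigenvalue $\kappa\ne0$. For $x\in Z_0$, the vector $(v_s(x_s))_s$ has zero sum. Hence $\beta_{P_0}(v,\bar v)$ lies in the cone, and so does $\kappa=\mathcal E_\ell(v,\bar v)/\beta_{P_0}(v,\bar v)$. The rate formula follows from $1-|1-\gamma|=\operatorname{Re}\gamma+O(|\gamma|^2)$, because (3) excludes the gaps with smaller exponents. □

## 4 Extremal Prefactors and Dependence on the Dimension

The constant $\Gamma$ of Section 2 is crude. For assignments, a finer argument gives the true exponential order of the extreme prefactors.

**Theorem 4.1 (Extremal Prefactors).** *Let all marginals be uniform on $n\ge2$ points. In (a)–(c), let $N=2$ and $1\le r\le n-1$.*

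(a) ***All Costs and All Regularizations:*** *For every $C$ and every $\varepsilon>0$,*
$$n^{-5}e^{-(n+1)/2}\le\gamma_r(\varepsilon)e^{\nu_r/\varepsilon}\le8n^3e^{(n+1)/2}.$$

(b) ***Concentrated Plans:*** *If $nP_\varepsilon\ge1-1/n$ on every cell of some optimal permutation, then*
$$\frac{2^{-n/2}}{3n^5}\le\gamma_r(\varepsilon)e^{\nu_r/\varepsilon}\le22n^3\,2^{n/2}.$$
*In particular, if the optimal permutation is unique, these bounds hold for all small $\varepsilon$ and for the limit $\kappa_r$.*

(c) ***Sharpness:*** *For each $n\ge4$, there are two costs with entries in $\{0,1,2,3\}$ and a unique optimal permutation, one with $\kappa_1\ge\frac12\,2^{n/2}$ and one with $\kappa_1\le11\cdot2^{-n/2}$.*

(d) ***Three Marginals:*** *For $N=3$ and $n=3k+3$ with $k\ge1$, there is a cost with entries in $\{0,\dots,4\}$ and a unique optimal coupling for which $\kappa_1=\frac{2n}{n-1}2^{-2^{k-2}}$.*

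*Proof. Parts (a) and (b): Setup.* Put $\Omega=n+1$ in case (a) and $\Omega=n\ln2+2$ in case (b). With $\theta=e^{-\nu_r/\varepsilon}$, it suffices to prove
$$n^{-5}e^{-\Omega/2}\theta\le\gamma_r\le8n^3e^{\Omega/2}\theta.\tag{9}$$
Place an optimal permutation on the diagonal, using the given one in case (b). Then $R_{ii}=0$. Let $S=nP_\varepsilon$ and $M=e^{-R/\varepsilon}$, and write $S_{ij}=M_{ij}e^{u_i-u_{j'}}$.

We build a network whose vertices are the rows $i$ and the columns $j'$, and we regard $u$ as a height. The *forward arc* $i\to j'$ has weight $M_{ij}\le1$ and flow $S_{ij}$. The *return arc* $i'\to i$ has weight $1$ and flow $1$. The flow is a circulation. Since $S_{ii}\le1$, we have $u_i\le u_{i'}$, so return arcs never ascend. The weights have the following property:

> **(MB)** For each nonempty proper vertex set, the largest weight leaving it equals the largest weight entering it.

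Indeed, both maxima are $1$ if the set separates a pair $\{i,i'\}$, and otherwise (MB) follows from (B2).

The quadratic form $\sum_{i,j}S_{ij}(y_i-y_{j'})^2$ on $\mathbb R^{2n}$ has eigenvalues $1\pm\sigma_k$, where $\sigma_k$ are the singular values of $S$. Its $(r+1)$st smallest eigenvalue is $\tau_r=1-\sigma_{r+1}$. Since $\gamma_r=1-\sigma_{r+1}^2$, we have $\tau_r\le\gamma_r\le2\tau_r$.

*Step 1: The total length of heavy heights.* Throughout, $t$ avoids the finitely many vertex heights. For a vertex set $A$, put $A_t=\{x\in A:u_x>t\}$ and
$$\phi_A(t)=\sum_{\substack{\text{rows }i\in A\\u_i<t}}e^{u_i-t},\qquad\psi_A(t)=\sum_{\substack{\text{columns }j'\in A\\u_{j'}>t}}e^{t-u_{j'}}.$$
In case (a), set $g_A\equiv1$. In case (b), we use only sets $A$ that are unions of pairs $\{i,i'\}$. A *hole* of such a set is a bounded component of $\mathbb R\setminus\bigcup_{i\in A}[u_i,u_{i'}]$. Set $g_A=e^\delta$ on each hole of length $\delta$, and $g_A=1$ elsewhere. In both cases:

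- An arc inside $A$ of weight $\Phi$ that descends through $t$ carries flow at least $\Phi g_A(t)$.
- If the arcs inside $A$ that ascend through $t$ have weights at most $\Phi$, their total flow is at most $\Phi\phi_A(t)\psi_A(t)$.

Call $t$ *heavy for $A$* if $\phi_A(t)\psi_A(t)\ge(1-1/n)g_A(t)$. We claim that every partition of the vertices into such sets satisfies
$$\sum_A\operatorname{Leb}\{t:t\text{ is heavy for }A\}\le\Omega.\tag{10}$$

Each vertex contributes $1$ to the sum $\sum_A\int(\phi_A+\psi_A)$, which therefore equals $2n$. At a heavy height, $\phi_A+\psi_A\ge2\sqrt{1-1/n}$. Since $n/\sqrt{1-1/n}\le n+1$, this proves (10) in case (a).

In case (b), the product $\phi_A\psi_A$ is constant on a hole $I$. If $I$ is heavy and has length $\delta$, then
$$\int_I\phi_A\cdot\int_I\psi_A=\phi_A\psi_A\,e^{-\delta}(e^\delta-1)^2\ge(1-1/n)(e^\delta-1)^2.$$
The arithmetic–geometric mean inequality now gives $\sum(e^\delta-1)\le n+1$, summed over all heavy holes of all parts. There are at most $n$ holes, and $\delta\le\ln2-\frac12+\frac12(e^\delta-1)$. So the heavy holes have total length at most $n\ln2+\frac12$. Every other height heavy for $A$ lies in some $[u_i,u_{i'}]$ with $i\in A$. These intervals have total length
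$$-\sum_i\ln S_{ii}\le-n\ln(1-1/n)<\tfrac32.$$
This proves (10).

*Step 2: The upper bound in (9).* Since $\gamma_r\le1$, we may assume $\nu_r=\mu_\ell>0$. Partition the vertices into the components formed by the arcs of weight greater than $\theta$. The parts are unions of pairs, and there are $\dim V_\ell+1\ge r+1$ of them. Call an arc *crossing* if it joins different parts. We show that every crossing arc has flow at most $2n^2\theta e^{\Omega/2}$.

Order the vertices of each part by height, breaking ties arbitrarily. Replace its internal arcs by *links* between consecutive vertices. Each link carries the net internal flow across the corresponding cut of the part, and is oriented in the direction of that net flow. Together with the crossing arcs, the links form a circulation on at most $2n^2$ arcs. This circulation is a sum of at most $2n^2$ flows on simple directed cycles.

A crossing arc violating our bound therefore lies on a simple cycle whose arcs all carry more than $\theta e^{\Omega/2}$. The cycle has at least two crossing arcs. Each has weight at most $\theta$, so each descends by more than $\Omega/2$. Hence the ascending links of the cycle have total length greater than $\Omega$.

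Let $t$ be spanned by an ascending link of a part $A$, and let $\Phi$ be the common maximum in (MB) for $A_t$. The connectivity of $A$ gives $\Phi>\theta$. So an arc of weight $\Phi$ leaving $A_t$ stays in $A$ and descends through $t$. The net internal flow at $t$ is upward, which gives $\Phi g_A(t)\le\Phi\phi_A(t)\psi_A(t)$. Thus $t$ is heavy for $A$. Distinct links of one part span disjoint open intervals, so this contradicts (10).

For $y$ constant on parts, it follows that $\sum S_{ij}(y_i-y_{j'})^2\le4n^3\theta e^{\Omega/2}\|y\|^2$. Courant–Fischer and $\gamma_r\le2\tau_r$ give the upper bound.

*Step 3: The lower bound in (9).* Put $\theta'=n^{-3}\theta e^{-\Omega/2}$. Now take as parts the components of the bipartite graph $\{S_{ij}\ge\theta'\}$. In case (b) they are unions of pairs. The crossing forward arcs carry total flow less than $\theta/n$, and any of them with weight at least $\theta$ ascends by more than $\Omega/2$.

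Suppose some crossing forward arc has weight at least $\theta$. We construct a nonempty family $\mathcal F$ of such arcs with two properties:

(i) A height spanned by some arc of $\mathcal F$ is heavy for at least one part.

(ii) A height spanned by every arc of $\mathcal F$ is heavy for at least two parts.

*First case: some diagonal arc $i\to i'$ is crossing.* This occurs only in case (a). Let $\mathcal F$ consist of all crossing diagonal arcs. Each part has equally many rows and columns, because the difference is an integer bounded in absolute value by the crossing forward flow. A part containing a tail of $\mathcal F$ thus also contains a head. So at least two parts contain heads.

Let $k_A(t)$ be the number of columns of $A_t$ minus the number of its rows. This equals the net forward flow into $A_t$, so $k_A(t)\le\phi_A(t)\psi_A(t)+1/n$. Thus $t$ is heavy for $A$ whenever $k_A(t)\ge1$. The identity $\sum_Ak_A(t)=\#\{i:u_i<t<u_{i'}\}$ proves (i). If every arc of $\mathcal F$ spans $t$, then $k_A(t)$ is at least the number of heads of $\mathcal F$ in $A$. This proves (ii).

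*Second case: no diagonal arc is crossing.* Then no return arc is crossing either. Take a crossing arc of largest weight $\Theta\ge\theta$. It lies on a directed cycle with all weights at least $\Theta$. Otherwise, the set reachable from its head along such arcs would violate (MB). Let $\mathcal F$ consist of the crossing arcs of this cycle, all of which ascend.

Suppose the cycle descends through $t$. It does so inside some part $A$. The common maximum $\Phi$ in (MB) for $A_t$ is at least $\Theta$, and it is attained by a leaving arc that stays in $A$. For $\Phi>\Theta$ this follows from the choice of $\Theta$, and for $\Phi=\Theta$ we take the arc of the cycle. Conservation of flow at $A_t$ gives
$$\Phi g_A(t)\le\Phi\phi_A(t)\psi_A(t)+\theta/n,$$
so $t$ is heavy for $A$. A cycle descends through every height through which it ascends, which proves (i). If every arc of $\mathcal F$ spans $t$, the cycle enters each visited part above $t$ and leaves it below $t$. This proves (ii).

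In either case, let $I_1$ and $I_2$ be the height intervals of an arc of $\mathcal F$ with highest tail and an arc of $\mathcal F$ with lowest head. Every arc of $\mathcal F$ spans $I_1\cap I_2$. By (i) and (ii), the left side of (10) is at least
$$|I_1\cup I_2|+|I_1\cap I_2|=|I_1|+|I_2|>\Omega,$$
a contradiction.

Thus each component of the graph $\{R\le\nu_r\}$ lies in one part. If $\nu_r=\mu_\ell$, this graph has $\dim V_{\ell+1}+1\le r$ components, so there are at most $r$ parts. A connected unweighted graph on $m\ge2$ vertices has Laplacian gap at least $2(1-\cos(\pi/m))\ge4/m^2$ [7]. For $y$ with zero sum on each part, this gives $\sum S_{ij}(y_i-y_{j'})^2\ge\theta'n^{-2}\|y\|^2$. Courant–Fischer yields $\tau_r\ge\theta'n^{-2}$, completing (9).

*Part (c).* We use a Hessenberg pattern, a familiar source of exponentially large scaling factors. Let $k=n-1$ and $\{p,q\}=\{1,k\}$. Put $C_{ii}=0$. For $i,j\le k$, put $C_{ij}=1$ if $i<j$ or $i=j+1$. Put $C_{pn}=C_{nq}=2$, and give all other cells cost $3$.

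A function $v\in V$ that does not vanish on the diagonal takes both signs there. Otherwise $v(i,j)=c_i-c_j$. If $c$ is nonconstant on $\{1,\dots,k\}$, then $v$ takes both signs on the cells of cost $1$. In the remaining case, a nonzero $v$ takes both signs on the cells of cost $2$. So $R=C$.

By (4), $nQ_{ij}=x_i/x_j$ for a positive vector $x$ satisfying
$$\frac{x_{j+1}}{x_j}=\sum_{i\le j<l\le k}\frac{x_i}{x_l}\quad(1\le j<k),\qquad\frac{x_p}{x_n}=\frac{x_n}{x_q}.$$
Put $\alpha_j=\sum_{i\le j}x_i/x_{j+1}$ and $\alpha'_j=\sum_{j<l\le k}x_j/x_l$. For $1\le j<k$, the first equations give
$$\alpha_j\alpha'_j=1,\qquad(x_{j+1}/x_j)^2=(1+\alpha_{j-1})(1+\alpha'_{j+1}).$$
Therefore $(x_k/x_1)^2\ge\prod_{j=2}^{k-2}(1+\alpha_j)(1+\alpha_j^{-1})\ge4^{n-4}$. Formula (6) gives $\kappa_1=\frac{2n}{n-1}\sqrt{x_p/x_q}$. The choices $(p,q)=(k,1)$ and $(p,q)=(1,k)$ yield the two bounds.

*Part (d).* Use the $n$ indices $o,*,p_0$ and $p_j,q_j,q'_j$ for $1\le j\le k$. Diagonal cells have cost $0$. To *tie* $i$ and $j$ in slot $s$, assign cost $1$ to two cells: $(j,j,j)$ with its $s$th entry replaced by $i$, and $(i,i,i)$ with its $s$th entry replaced by $j$. We make the following ties, for $1\le j\le k$:

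- in slot 1: $p_0\sim o$, $\ p_j\sim o$, $\ *\sim o$ and $q'_j\sim q_j$;
- in slot 2: $q_j\sim p_{j-1}$ and $p_j\sim q'_j$;
- in slot 3: $q_j\sim o$ and $q'_j\sim p_{j-1}$.

Assign cost $2$ to $(o,p_0,o)$, $(o,o,p_0)$ and $(p_0,o,p_0)$. Assign cost $3$ to $(o,o,*)$ and $(o,*,p_k)$, and cost $4$ to all remaining cells.

For $v\in V$ vanishing on the diagonal, the vector $\xi(i)=(v_s(i)-v_s(o))_{s=1}^3$ has zero sum. On the two cells of a tie, $v$ equals $\pm(\xi_s(i)-\xi_s(j))$. By induction on $j$, $v$ vanishes on all ties exactly when, for some real $y$ and $y'$,
$$\xi(p_j)=2^jy\,(0,1,-1),\quad\xi(q_j)=2^{j-1}y\,(-1,1,0),\quad\xi(q'_j)=2^{j-1}y\,(-1,2,-1),\quad\xi(*)=y'(0,1,-1).$$
Its values are then $y,-y,-y$ on the cells of cost $2$, and $-y',\,y'-2^ky$ on the cells of cost $3$. This verifies (B2), so $R=C$.

The function $\ln(nQ)$ lies in $V_1$. Testing (4) at level 1 with this function gives $\sum\Delta\sinh\Delta=0$, where $\pm\Delta$ are its values on each tie. Hence it vanishes on all ties. For its parameters $y,y'$, level 2 gives $e^y=2e^{-y}$, and level 3 gives $y'=2^{k-1}y$. So $nQ=2^{-2^{k-2}}$ on both cells of cost $3$.

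The space $V_3$ is spanned by the function with $v_1=0$ and $v_2=-v_3=\mathbf 1_{\{*\}}-1/n$. By (1), $\beta_{P_0}(v,v)=(n-1)/n^2$, while $\mathcal E_3(v,v)=\frac2n2^{-2^{k-2}}$. Thus $\kappa_1=\mathcal E_3(v,v)/\beta_{P_0}(v,v)$ has the stated value. □

## 5 Closed Forms: Generic Assignments and Multi-Marginal Quadratic Transport

In the following two families the amplitude is constant. Roots of unity arise in the second for the same reason as in Sun and Ye's worst-case example for cyclic coordinate descent [15]. For sector bounds on general products of projections, see [1].

**Theorem 5.1 (Closed Forms).** *Let all marginals be uniform on $\{1,\dots,n\}$, with $n\ge2$.*

(a) ***Almost Every Assignment Cost:*** *Let $N=2$, and let the entries of $C$ be linearly independent over $\mathbb Q$. Then $Q\equiv1/n$. For each $\ell\ge1$, the cells of $Z_\ell$, directed from row to column, form a single directed cycle on the clusters, possibly a loop. If this cycle visits clusters with $n_1,\dots,n_L$ rows, the prefactors at level $\ell$ are the nonzero eigenvalues of*
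$$\operatorname{diag}(n_1,\dots,n_L)^{-1}(2I-\Sigma-\Sigma^T),$$
*where $\Sigma$ is the $L\times L$ cyclic shift.*

(b) ***Quadratic Cost:*** *Let $N\ge3$ and $C(x)=\sum_{s<t}(x_s-x_t)^2$. The gaps that tend to zero are*
$$4\Big(1-\cos\frac{\pi k}n\Big)\big(1-e^{-2\pi ij/N}\big)e^{-(N-1)/\varepsilon}\big(1+O(e^{-1/\varepsilon})\big),\qquad1\le k<n,\ 1\le j<N.$$
*In particular, the angle in Theorem 3.1(d) is attained for every $N\ge3$.*

*Proof. Part (a).* Rational independence makes the optimal permutation unique. Since $P_0$ is optimal and has support $Z_0$, we get $|Z_0|=n$ and $\sum_{\ell\ge1}d_\ell=n-1$.

The $(n-1)^2$ numbers $C_{ij}+C_{11}-C_{i1}-C_{1j}$ with $i,j\ge2$ are rationally independent. They are unchanged when $C$ is replaced by $R$, so they lie in the rational span of $\mu_1,\dots,\mu_K$. Thus $K\ge(n-1)^2$.

For $\ell\ge1$, view $Z_\ell$ as a directed multigraph on the clusters. Its circulations form the orthogonal complement of $V_\ell|_{Z_\ell}$, which has dimension $|Z_\ell|-d_\ell$. This space contains the positive vector $Q|_{Z_\ell}$ by (4). Hence
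$$n^2-n=\sum_{\ell\ge1}|Z_\ell|\ge\sum_{\ell\ge1}(d_\ell+1)=n-1+K\ge n^2-n.$$
Equality holds throughout, so each circulation space is spanned by one positive vector. This forces $Z_\ell$ to be a single directed cycle. The constant $1/n$ then solves (4), and (6) becomes the stated matrix.

*Part (b).* The cost vanishes exactly on the diagonal. Its next value is $N-1$, attained exactly when $N-1$ coordinates agree and the remaining one differs from them by $1$. If $v\in V$ vanishes on the diagonal, its values on these cells are $\pm(v_s(m+1)-v_s(m))$, and they all vanish only if $v=0$. Therefore $R=C$, $V_2=\{0\}$, $Q\equiv1/n$ and $\eta\ge1$. On $V_1$,
$$\mathcal E_1(v,w)=\frac2n\sum_sw_s^T\Delta_nv_s,$$
where $\Delta_n$ is the Laplacian of the path on $n$ vertices.

Let $\varphi_k$ be an eigenvector of $\Delta_n$ with eigenvalue $2(1-\cos(\pi k/n))$, and put $v_s=\omega^{js}\varphi_k$. Every $w\in V_1$ has $\sum_sw_s=0$ as a vector in $\mathbb R^n$, so (8) gives
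$$\beta_{P_0}(v,w)=\frac1{n(1-\omega^{-j})}\sum_sw_s^Tv_s.$$
Thus $v$ is an eigenvector of $\Lambda_1$ with eigenvalue $4(1-\cos(\pi k/n))(1-\omega^{-j})$. These $(n-1)(N-1)$ vectors form a basis of the complexification of $V_1$. So (5) applies with $p_r=1$. □

## 6 Comparison with High-Precision Data and Scope

For the $5\times5$ benchmark of [6, Section 6], the levels with $d_\ell>0$ and $\ell\ge1$ are:

- $3/2$, with cells $(1,2),(2,1),(3,4),(4,3)$;
- $5/2$, with cells $(2,3),(4,1)$;
- $4$, with cells $(1,5),(5,1)$.

Each is a union of 2-cycles on clusters, so $Q\equiv1/5$. By (6), a 2-cycle between clusters with $n_1$ and $n_2$ rows has prefactor $2(1/n_1+1/n_2)$. The table compares the resulting predictions at $\varepsilon=0.05$ with the values of $-\varepsilon\ln\gamma_r$ in [6, Table 1], where the index $r$ is shifted by one.

| $r$ | $\nu_r$ | $\kappa_r$ | $\nu_r-\varepsilon\ln\kappa_r$ | Reported in [6] |
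|---|---|---|---|---|
| 1 | $4$ | $5/2$ | 3.954185 | 3.954185 |
| 2 | $5/2$ | $2$ | 2.465343 | 2.465343 |
| 3, 4 | $3/2$ | $4$ | 1.430685 | 1.430685 |

The prefactors account for the deviation from $\nu_r$ to all six printed decimals. No proof above depends on this comparison, and the proofs have not been machine-checked.

Our spectral results concern the linearization at the fixed point. The error term in (5) is for a fixed instance, whereas Theorems 2.1 and 4.1(a) are uniform in the cost. We have not determined the best base in Theorem 4.1(a); parts (a) and (c) place it between $\sqrt2$ and $\sqrt e$.
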